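# Repair on Failure: What a Shadow Copy Is Worth

Claude

*Autonomous unpublished manuscript*

***Abstract*— Many self-repairing systems keep their code until it fails and only then load a patch. Seshia proposed that such a system also run a hidden shadow copy, which tries out patches while the deployed copy is still working. We ask what this gains over testing patches only after a failure, when the environment can see failures and react to them.**

**Suppose the best of $m$ patches fails on a fraction $\lambda$ of the inputs. For small $\lambda$ and sufficiently many patches, we prove that the optimal failure rate of the deployed system is asymptotically $\sqrt{2\lambda}$ with no testing, $(9\lambda/8)^{2/3}$ if every patch is tested on every failing input, and $2\lambda$ with a shadow copy. The constants are sharp, and our strategies do not need to know $\lambda$. Thus trying one patch on a small random sample of all inputs is polynomially better than trying all patches on all failing inputs. Seshia's design has linear regret in this setting, but its competitive ratio $2m/(m+1)$ is the best possible.**

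## I. Introduction

A system *repairs on failure* if it changes its code only after producing a wrong output. A server that restarts in a new configuration after a crash is one example, and a network monitor that patches itself when a checker objects is another. Clients of such a system cannot see which patch is installed, since all correct outputs look alike. They can see failures, so they know when the patch may have changed.

Seshia [1] modeled the choice among $m$ candidate repairs as an adversarial bandit problem [2]. In his design a shadow copy $\overline{\mathcal M}$ tries a repair on each input, using a strategy called CE3. The deployed copy $\mathcal M$ adopts the shadow's recommendation whenever it fails. The regret bound in [1] concerns the shadow, which may switch in every round. It leaves open how often $\mathcal M$ fails, and whether exploring *before* a failure is necessary. One could instead save the offending input and run every candidate on it.

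We answer both questions. Our contributions are as follows.

- *The value of a shadow:* With a shadow, the optimal ratio between the failures of $\mathcal M$ and those of the best repair is exactly $2m/(m+1)$. CE3 attains it, because its cost-based update never lowers the probability of a repair until that repair fails.
- *Sharp rates without a shadow:* With no testing, we determine the optimal mean time between failures to within one round, for all $m$ and $\lambda$. With testing on failing inputs, we determine it up to a universal constant everywhere, and with the sharp constant on both sides of a transition at $\lambda\approx m^{-3}$.
- *Learning from lifetimes:* Every deployment ends in exactly one failure, so counting failures per deployment teaches nothing. We give a self-tuning strategy that scores how long deployments last.
- *Undetectable best repairs:* Our lower bounds use environments in which the observations are exactly independent of the identity of the best repair.

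**Related Work.** Keeping an arm until it fails goes back to Robbins [3], in a stochastic setting. The closest adversarial results concern limited switching against an *oblivious* environment, which fixes its inputs in advance. With full information, the shrinking dartboard algorithm [4] switches only after a loss and has $O(\sqrt{T\ln m})$ regret. With bandit feedback and switching costs, the regret is about $T^{2/3}$ [5], [6], and Gan [7] recently found its exact order. Extra observations can lower it to about $\sqrt T$ [8]–[10]. Avner et al. [11] study exploration that is decoupled from exploitation.

In those models, feedback affects how quickly the learner approaches the best arm's loss rate, but the limit is the same. Against an adversary that sees the learner's actions, limited switching is known to force linear regret [12]. Our environment lies between these two, and here feedback determines the limiting rate itself. We know of no earlier determination of that rate. A similar attacker appears in the study of address-space re-randomization after crashes [13].

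We use implicit exploration [14], [15] and a follow-the-leader argument [16]. The principle that indistinguishable environments limit long-run performance comes from partial monitoring [17].

## II. Framework

### A. Terminology

There are $m\ge2$ repairs, indexed by $[m]=\{1,\dots,m\}$, and $T$ rounds. The input of round $t$ is represented by the set $S_t\subseteq[m]$ of repairs that fail on it. As in [1], a strategy learns only from pass/fail verdicts.

The system $\mathcal M$ runs one repair and sees its verdict in every round. It may load another repair only immediately after a failure. Let $F$ be its number of failures. Let $L_j=|\{t\le T:j\in S_t\}|$ and $L=\min_jL_j$.

A *reactive environment* chooses $S_t$ from its own coins and the earlier verdicts of $\mathcal M$. We compare three testing regimes:

- *None:* the system sees only its own verdicts.
- *Post-mortem:* it also learns the whole set $S_t$ in each round where it fails.
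- *Shadow:* in each round it may privately try one further repair and see the verdict.

**Definition 1** *For $0<\lambda\le1$, the* optimal failure rate *of a regime is*
$$f(m,\lambda)=\limsup_{T\to\infty}\ \inf_{\text{strategies}}\ \sup\ \frac{E[F]}{T},$$
*where the supremum is over reactive environments that have $E[L]\le\lambda T$ against the strategy.*

### B. Overview of Results

Write $\rho=2m/(m+1)$.

**Theorem 1** *Let $m\ge 2$ and $0<\lambda\le1$.*

*(a) With $g=\sqrt{2\lambda+m^{-2}}-m^{-1}$,*
$$\left|\frac1{f_{\rm none}}-\frac1g\right|\le1 .$$

*(b) For post-mortem testing,*
$$\tfrac14\min\{m\lambda,\lambda^{2/3}\}\le f_{\rm post}\le\min\{m\lambda,\ (9\lambda/8)^{2/3}+8\lambda\}.$$
*If $\lambda\to0$ and $m^3\lambda\to\infty$, then $f_{\rm post}\sim(9\lambda/8)^{2/3}$. If $m^3\lambda\to0$, then $f_{\rm post}\sim m\lambda$.*

*(c) If $\lambda\le1/m$, then $f_{\rm shadow}=\rho\lambda$. In general,*
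$$\frac{2\lambda}{1+1/m+2\lambda}\le f_{\rm shadow}\le\rho\lambda .$$
*The lower bounds hold even if every $S_t$ is revealed after its round. The upper bound holds even if the shadow runs on only a fixed fraction $\alpha>0$ of the rounds, chosen at random.*

For small $\lambda$ this gives the following picture.

| Testing | Optimal rate | Range | Rate for much smaller $\lambda$ |
|---|---|---|---|
| None | $\sqrt{2\lambda}$ | $\lambda\gg m^{-2}$ | $m\lambda$ |
| Post-mortem | $(9\lambda/8)^{2/3}$ | $\lambda\gg m^{-3}$ | $m\lambda$ |
| Shadow | $\rho\lambda$ | all small $\lambda$ | $\rho\lambda$ |

The rate $m\lambda$ is attained by the baseline UR of [1], which loads a uniformly random repair: about a $1/m$ share of its failures occur while it runs the best repair. So when the best repair is good enough, no post-mortem strategy asymptotically beats blind guessing.

Section III proves the upper bounds and Section IV the lower bounds.

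## III. Online Learning: Strategies and Upper Bounds

### A. Epochs and Weights

For the analysis, add a round $T+1$ with $S_{T+1}=[m]$. The failures of $\mathcal M$ then cut time into $N=F+1$ *epochs*, each ending in a failure. Epoch $n$ starts in round $t_n\ge n$, runs repair $I_n$, and has length $\ell_n=t_{n+1}-t_n$.

Fix the environment's coins. During an epoch it sees only passes. Hence, before $I_n$ is drawn, it already has a *plan* $B_1,B_2,\dots$, namely the sets it will present for as long as $\mathcal M$ survives. The *lifetime* of repair $i$ is
$$\tau_n(i)=\min\{k:i\in B_k\},$$
so that $\ell_n=\tau_n(I_n)$. We use nothing else about the environment. The upper bounds therefore persist even if each failure discloses the system's entire past.

All our strategies use the following procedure. It is Exp3-IX [14], [15] with an added loss vector $b_n$ that is observed in full.

> **Procedure EW** (for at most $H$ steps)
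>
> **Initialization:** $\eta=\sqrt{\ln m/(mH)}$ and $w_1(i)=1$ for all $i$.
>
> **At each step** $n$:
> 1) Draw $i_n$ from the distribution $p_n$ proportional to $w_n$.
> 2) Receive the number $a_n(i_n)$ and the vector $b_n$.
> 3) Let $\hat a_n(i)=a_n(i)\mathbf 1[i=i_n]/(p_n(i)+\eta)$.
> 4) Set $w_{n+1}(i)=w_n(i)\exp(-\eta\hat a_n(i)-\eta b_n(i))$.

**Lemma 1** *Let $a_n,b_n\in[0,1]^m$, where $a_n$ is determined before $i_n$ is drawn and $b_n$ may depend on $i_n$. Then*
$$E\max_j\sum_n\big(a_n(i_n)+\langle p_n,b_n\rangle-a_n(j)-b_n(j)\big)\le5\sqrt{mH\ln m}.$$

*Proof:* Pad with zero vectors to $H$ steps, and let $z_n=\hat a_n+b_n\ge0$. The usual exponential-weights inequality gives, for every $j$,
$$\sum_n\big(\langle p_n,z_n\rangle-z_n(j)\big)\le\frac{\ln m}\eta+\frac\eta2\sum_n\langle p_n,z_n^2\rangle .$$
We have $\langle p_n,\hat a_n\rangle=a_n(i_n)-\eta\hat a_n(i_n)$ and $\langle p_n,z_n^2\rangle\le2\hat a_n(i_n)+2$. So the maximum in the lemma is at most
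$$\frac{\ln m}\eta+\eta\sum_n\big(2\hat a_n(i_n)+1\big)+\max_j\sum_n\big(\hat a_n(j)-a_n(j)\big).$$
Here $E[\hat a_n(i_n)]\le m$. From $z/(1+z)\le\ln(1+z)$ we get
$$e^{\eta\hat a_n(j)}\le1+\eta a_n(j)\mathbf 1[j=i_n]/p_n(j).$$
Thus $\exp(\eta\sum_n(\hat a_n(j)-a_n(j)))$ is a supermartingale. Summing over $j$ and applying Jensen's inequality bounds the expected last term by $(\ln m)/\eta$. The total is at most $2(\ln m)/\eta+3m\eta H$. ■

Let $\Delta=\sqrt{mT\ln m}$. We also use a standard consequence of Hoeffding's lemma. Given $m$ martingales that start at zero and have at most $T+1$ increments of size $O(1)$, the expected maximum of their final absolute values is $O(\sqrt{T\ln m})=O(\Delta)$. We call this the *martingale bound*.

### B. Repair with a Shadow

Let $p_t$ be the shadow's distribution in round $t$. Call the shadow *monotone* if $p_{t+1}(i)\ge p_t(i)$ whenever $i\notin S_t$. We interpret the recommendation step of [1] as follows: $\mathcal M$ starts each epoch with a fresh draw from the shadow's current distribution.

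**Theorem 2** *With a monotone shadow, $E[F]\le\rho\,E\big[\sum_{t\le T}p_t(S_t)\big]+1$.*

*Proof:* Consider an epoch that starts with distribution $p$ and deploys $I$. Each $j$ with $\tau(j)\le\tau(I)$ fails during the epoch. At its first such failure, its probability is still at least $p(j)$. So the sum of $p_t(S_t)$ over the epoch is at least $\sum_jp(j)\mathbf 1[\tau(j)\le\tau(I)]$. Given the past, this has expectation
$$\sum_{i,j}p(i)p(j)\mathbf 1[\tau(j)\le\tau(i)]\ \ge\ \frac12+\frac12\sum_ip(i)^2\ \ge\ \frac1\rho .$$
Summing over epochs gives $E[F]+1\le\rho\,(E\sum_{t\le T}p_t(S_t)+1)$. ■

CE3 is monotone: it lowers only the weight of a repair that has just failed, and it mixes with the uniform distribution in a fixed proportion. The proof of [1, Theorem 3] needs only conditionally unbiased estimates. For $m\ln m<(e-1)T$, it bounds $E\sum_tp_t(S_t)$ by $\min_jE[L_j]+O(\Delta)$. The design of [1] therefore satisfies
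$$E[F]\le\rho\min_jE[L_j]+O(\Delta). \tag{1}$$

For Theorem 1(c), let the shadow take one step of EW per round, with $b_t=0$ and $a_t(i)=\xi_t\mathbf 1[i\in S_t]$. The $\xi_t$ are independent coins of mean $\alpha$, and a test is needed only when $\xi_t=1$. This shadow is monotone. Lemma 1 and the martingale bound give
$$\alpha E\sum_tp_t(S_t)\le E\min_j\sum_ta_t(j)+O(\Delta)\le\alpha E[L]+O(\Delta).$$
Hence $E[F]\le\rho E[L]+O(\Delta/\alpha)$, which is the upper bound in Theorem 1(c).

### C. Repair without a Shadow

Our strategy takes one step of EW per epoch and charges the deployed repair for having a short life. With post-mortem testing, it also charges every repair that fails on the fatal input. Put
$$\psi(x)=\tfrac12x^2\quad\text{(no testing)},\qquad\psi(x)=\tfrac3{16}x^3+3x^4\quad\text{(post-mortem)}.$$

> **Strategy LW** (lifetime weights)
>
> Run EW with $H=T+1$. **At each epoch** $n$:
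> 1) Let $x_n>0$ solve $\psi'(x_n)=n/t_n$. Let $c_n(k)=(x_n-k\psi(x_n))_+$.
> 2) Deploy $I_n=i_n$ and observe $\ell_n$.
> 3) With no testing, use
> $$a_n(i)=\sum_{k\ge\tau_n(i)}c_n(k),\qquad b_n(i)=\mathbf 1[i=I_n]\,(1-c_n(\ell_n)).$$
> 4) With post-mortem testing, let $A_n(y)=\sum_{k\ge y}\dfrac{9c_n(k)^2}{16-18x_n}$ and use
> $$a_n(i)=c_n(\tau_n(i))+A_n(\tau_n(i)),\qquad b_n(i)=\mathbf 1[i\in B_{\ell_n}].$$

The quantities $a_n(I_n)$ and $b_n$ are observable. We check that $a_n,b_n\in[0,1]^m$, dropping the index $n$.

With no testing, $x\le1$ and $\sum_{k\ge1}c(k)\le\int_0^\infty c=1$.

With post-mortem testing, $\psi'(3/7)>1$ gives $x\le3/7$. Since $\int_0^\infty c^2=x^3/(3\psi(x))$,
$$A(1)\le\frac1{(1+16x)(1-9x/8)}\le1-\frac{3x}2. \tag{2}$$
The second inequality holds because $(1+16x)(1-9x/8)(1-3x/2)$ is log-concave on $[0,3/7]$ and is at least $1$ at both ends. As $c\le x$, we get $a\le1$.

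**Theorem 3** *Against every reactive environment, LW with no testing satisfies*
$$\frac{E[F]}m+\Big(1-\frac2m\Big)\frac{E[F]^2}{2T}\le E[L]+O(\Delta). \tag{3}$$
*With post-mortem testing it satisfies*
$$\max_{x\ge0}\Big(xE[F]-\big(\tfrac3{16}x^3+3x^4\big)T\Big)\le E[L]+O(\Delta). \tag{4}$$

The proof uses two lemmas. The first shows that step 1 does as well as the best fixed $x$.

**Lemma 2** *Let $\Phi(n,t)=\max_{x\ge0}(nx-t\psi(x))$. On every run, $\sum_{n\le N}c_n(\ell_n)\ge\Phi(F,T)-O(\ln(T+1))$.*

*Proof:* Fix $n$. Put $x=x_n$ and $\sigma=\min\{\ell_n,x/\psi(x)\}$, so that $c_n(\ell_n)=x-\sigma\psi(x)$. Since $x\psi'(x)\le4\psi(x)$, we have $\sigma\le4t_n/n$. Let $x'$ attain $\Phi(n+1,t_n+\sigma)$. As $\Phi$ decreases in $t$,
$$\Phi(n+1,t_{n+1})\le\Phi(n+1,t_n+\sigma)\le\Phi(n,t_n)+x'-\sigma\psi(x').$$
The ratio $\psi'(x')/\psi'(x)=(1+1/n)/(1+\sigma/t_n)$ lies in $[n/(n+4),\,1+1/n]$. Because $\psi'(x)/x$ is nondecreasing, $x'/x$ lies in the same interval. Therefore $x'\le x+1/n$ and
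$$\psi(x')\ge\Big(\frac n{n+4}\Big)^4\psi(x)\ge\Big(1-\frac{16}n\Big)\psi(x).$$
Using $\sigma\psi(x)\le1$, we obtain $x'-\sigma\psi(x')\le c_n(\ell_n)+17/n$.

Now sum over $n$. The initial value is $\Phi(1,1)\le1$. The final value is $\Phi(F+2,T+2)$. This is at least $\Phi(F,T)$, because $\Phi$ is nonnegative, homogeneous of degree one and increasing in $n$, and $(F+2)/(T+2)\ge F/T$. ■

The second lemma is the source of the exponent $2/3$. If the environment makes many repairs fail together, one post-mortem exposes them all. If it spreads their failures over many rounds, their lifetimes differ noticeably.

**Lemma 3** *In the post-mortem case, for every distribution $q$ on the positive integers and every integer $y\ge1$,*
$$\sum_kq_k\big(\mathbf 1[k>y]+A(k)-A(y)+q_k\big)\ge c(y).$$

*Proof:* Let $e_k=\mathbf 1[k>y]+A(k)-A(y)$. By (2), $e_k\ge0$, so we may assume $c(y)>0$. Put
$$v=\tfrac32c(y)\le\tfrac32x,\qquad s=\frac{9c(y)^2}{16-18x}=\frac{4v^2}{16-18x}.$$
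For $k>y$, (2) gives $e_k\ge v$. For $k=y-d$ with $d\ge0$, we have $e_k\ge ds$, since $c$ is nonincreasing. Also $q_k(e_k-v)+q_k^2\ge-(v-e_k)_+^2/4$. So the left side is at least
$$v-\frac14\sum_{d\ge0}(v-ds)_+^2\ \ge\ v-\frac{v^2}4-\frac{v^3}{12s}\ =\ \frac{2v}3+\frac v4\Big(\frac{3x}2-v\Big)\ \ge\ c(y).$$
■

*Proof of Theorem 3:* Let $C_n(j)$ count the rounds of epoch $n$ in which $j$ fails, and define
$$Z_n(j)=C_n(j)+a_n(I_n)+\langle p_n,b_n\rangle-a_n(j)-b_n(j).$$
Since $\sum_nC_n(j)=L_j+1$, Lemma 1 gives
$$E\min_j\sum_nZ_n(j)\le E[L]+O(\Delta). \tag{5}$$
We bound $Z_n(j)$ from below, again dropping $n$.

*No testing.* We claim that $Z(j)\ge c(\ell)+\langle p,b\rangle$ for every $j$. There are three cases.

- If $j=I$, then $C(j)=1$ and equality holds.
- If $\tau(j)>\ell$, then $b(j)=0$ and $a(I)-a(j)\ge c(\ell)$.
- If $j\ne I$ and $\tau(j)\le\ell$, then $b(j)=0$, $C(j)\ge1\ge a(j)$ and $a(I)\ge c(\ell)$.

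Let $\bar c=\sum_ip(i)c(\tau(i))$, the conditional mean of $c(\ell)$. Using $p(i)^2\ge2p(i)/m-1/m^2$, the conditional mean of $c(\ell)+\langle p,b\rangle$ is
$$\bar c+\sum_ip(i)^2\big(1-c(\tau(i))\big)\ \ge\ \bar c+\frac{2(1-\bar c)}m-\frac1m\ =\ \frac1m+\Big(1-\frac2m\Big)\bar c .$$
Sum over epochs, and apply (5) and Lemma 2 with $\Phi(F,T)=F^2/(2T)$. Jensen's inequality then gives (3).

*Post-mortem.* Let $q$ be the conditional distribution of $\ell=\tau(I)$. Every repair with lifetime $\ell$ belongs to $B_\ell$, so $\langle p,b\rangle\ge q_\ell$. Also $C(j)\ge\mathbf 1[\tau(j)<\ell]+b(j)$, since the two terms count different rounds. Thus $Z(j)\ge c(\ell)+V(j)$, where
$$V(j)=\mathbf 1[\ell>\tau(j)]+A(\ell)-A(\tau(j))+q_\ell-c(\tau(j))\in[-1,2].$$
By Lemma 3, $V(j)$ has nonnegative conditional mean. The martingale bound gives $E\min_j\sum_nV_n(j)\ge-O(\Delta)$. Now (5) and Lemma 2 give (4). ■

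**Consequences for Theorem 1.** By (3), the rate $f=f_{\rm none}$ satisfies $f/m+(1-2/m)f^2/2\le\lambda$. In particular $f_{\rm post}\le f\le m\lambda$. With $h=f/(1+f)$,
$$\frac fm+\Big(1-\frac2m\Big)\frac{f^2}2-\Big(\frac hm+\frac{h^2}2\Big)=(f-h)\Big(\frac{f+h}2-\frac fm\Big)\ge0 .$$
Since $g/m+g^2/2=\lambda$, we get $h\le g$, that is, $1/f\ge1/g-1$.

Taking $x=(8\lambda/3)^{1/3}$ in (4) gives $f_{\rm post}\le(9\lambda/8)^{2/3}+8\lambda$.

## IV. Worst-Case Environments

### A. Hiding the Best Repair

A vector $\tau\in[K]^m$ defines the plan $B_k=\{i:\tau(i)=k\}$. The *observation* from deploying $i$ is $\tau(i)$ with no testing, and $(\tau(i),B_{\tau(i)})$ with post-mortem testing. For full information we reveal all of $\tau$ at the end of the epoch.

**Definition 2** *A $(\mu,\beta)$-attack is a family $\mathcal D_1,\dots,\mathcal D_m$ of distributions on some $[K]^m$ such that, for every $i$:*

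1. *the law of the observation from deploying $i$ is the same under all $\mathcal D_j$;*
2. *$E[\tau(i)]\le\mu$;*
3. *$\frac1m\sum_j\Pr_{\mathcal D_j}[\tau(j)\le\tau(i)]\le\beta$.*

**Lemma 4** *If a regime has a $(\mu,\beta)$-attack, then $f\ge\min\{1/\mu,\lambda/\beta\}$.*

*Proof:* Let $N_0=\lfloor T\min\{1/\mu,\lambda/\beta\}\rfloor$. The environment picks $J\in[m]$ uniformly. In each of the first $N_0$ epochs it follows a fresh $\tau\sim\mathcal D_J$, and afterwards it presents empty sets. For the analysis, continue past round $T$, without changing the repair, until these epochs end.

By property 1 and induction, the system's coins and observations are jointly independent of $J$. Hence so is each $I_n$. Property 3 gives $E[L]\le E[L_J]\le\beta N_0\le\lambda T$.

The epoch lengths lie in $[K]$ and have conditional means at most $\mu$. By a second-moment bound, the expected number of rounds they use beyond $T$ is at most $K\sqrt{N_0}$. Each epoch that ends after $T$ uses at least one such round. So $E[F]\ge N_0-K\sqrt{N_0}$. ■

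**Full information.** Let every $\mathcal D_j$ be the law of a uniform permutation of $[m]$. Then $\mu=(m+1)/2$ and $\beta=1/\rho$, so $f\ge\rho\lambda$ for $\lambda\le1/m$. This environment does not depend on $J$, so it also has $\min_jE[L_j]\le\lambda T$. The factor in (1) is therefore optimal too.

For general $\lambda$, use independent uniform lifetimes in $[K]$ with $K=\lceil1/\lambda\rceil$. We may take $\mu=1+1/(2\lambda)$ and $\beta=(1+1/m+\lambda)/2$. This completes Theorem 1(c).

**No testing.** We use the familiar cyclic coupling of two uniform variables. Let $K=\lceil2/g\rceil$ and draw $U$ uniformly from $[K]$. Under $\mathcal D_j$, all repairs other than $j$ have lifetime $U$. Repair $j$ has lifetime $U+1$, or $1$ if $U=K$.

Every lifetime is uniform on $[K]$, yet $j$ outlives the others unless $U=K$. We may take $\mu=1/g+1$ and $\beta=1/m+g/2=\lambda/g$. Lemma 4 gives $1/f_{\rm none}\le1/g+1$, completing Theorem 1(a).

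### B. Hiding It from a Post-Mortem

A single post-mortem can defeat the previous attack, since $j$ always fails alone. We must also hide which repairs fail together with $j$. The next lemma does this exactly, starting from any suitable Markov chain on lifetimes.

**Lemma 5** *Let $P$ be an irreducible stochastic matrix on $[K]$ with zero diagonal and entries at most $\delta<1$. Let $Y,Y'$ be consecutive states of its stationary chain. Then the post-mortem regime has an attack with*
$$\mu=\min\Big\{K,\frac{E[Y]}{(1-1/m)(1-\delta)}\Big\},\qquad\beta=\frac1m+\Pr[Y'>Y]+\frac{E[P(Y,Y')]}{1-\delta}.$$

*Proof:* The *type* of repair $i$ is $(\tau(i),|B_{\tau(i)}|)$. Given $j$ and $z=(y,s)\in[K]\times[m-1]$, generate $\tau$ as follows. Give lifetime $y$ to $j$ and to $s-1$ other repairs chosen uniformly. The remaining $m-s$ repairs draw their lifetimes independently from $P(y,\cdot)$. Then $j$ has type $z$.

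Let $Q(z,\cdot)$ be the law of the type $(y',s')$ of one of those remaining repairs. Explicitly,
$$y'\sim P(y,\cdot),\qquad s'\sim1+\mathrm{Bin}\big(m-s-1,P(y,y')\big).$$
This is a Markov kernel on $[K]\times[m-1]$. Let $\pi$ be a stationary law of $Q$. Its first marginal is the law of $Y$. Put
$$W(z)=\frac m{m-s},\qquad\overline W=E_\pi[W]\ge1,\qquad\nu(z)=\frac{\pi(z)W(z)}{\overline W}.$$
To sample from $\mathcal D_j$, draw $z\sim\nu$ and generate $\tau$ as above.

*Property 1.* Since $\nu(z)(1-s/m)=\pi(z)/\overline W$, the type of a uniformly chosen repair has law
$$\sum_z\nu(z)\Big(\frac sm\mathbf 1_z+\Big(1-\frac sm\Big)Q(z,\cdot)\Big)=\nu-\frac\pi{\overline W}+\frac{\pi Q}{\overline W}=\nu .$$
The type of $j$ has law $\nu$, and the other repairs are exchangeable. So every repair's type has law $\nu$.

Fix $k$ and $s\in[m-1]$. For sets $S$ of size $s$, symmetry shows that $\Pr[B_k=S]$ takes one value $u_1$ when $j\in S$ and one value $u_0$ otherwise. Computing the probability of type $(k,s)$ for $j$ and for another repair gives
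$$\binom{m-1}{s-1}u_1=\nu(k,s)=\binom{m-2}{s-2}u_1+\binom{m-2}{s-1}u_0 .$$
By Pascal's identity, $u_0=u_1=\nu(k,s)/\binom{m-1}{s-1}$. Deploying $i$ yields the observation $(k,S)$ with probability $\mathbf 1[i\in S]\Pr[B_k=S]$, which therefore does not depend on $j$.

*Property 2.* Given $z$ and $y'$, the variable $m-s'$ stochastically dominates $1+\mathrm{Bin}(m-2,1-P(y,y'))$. Using $E[1/(1+\mathrm{Bin}(n,p))]\le1/((n+1)p)$, we get
$$E[W(y',s')\mid z,y']\le\frac1{(1-1/m)(1-P(y,y'))}. \tag{6}$$
By stationarity, $E[\tau(i)]=E_\nu[y]\le E_\pi[yW]=E[y'W(y',s')]$, where $z\sim\pi$. Inequality (6) gives the stated $\mu$.

*Property 3.* Let $\omega=\Pr[Y'>Y]$ and $\kappa=E[P(Y,Y')]/(1-\delta)$. By (6), $\overline W\le(1+\kappa)/(1-1/m)$. By symmetry we may fix $j$ and average over $i$ instead. The average equals
$$\sum_z\nu(z)\Big(\frac sm+\Big(1-\frac sm\Big)\sum_{y'>y}P(y,y')\Big)=1-\frac{1-\omega}{\overline W}\le\frac1m+\omega+\kappa .$$
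■

Both chains used below move from $y$ to $y-D$ modulo $K$, with residues taken in $[K]$ and $1\le D<K$. Thus $Y'>Y$ exactly when the step wraps around.

**Uniform steps.** Let $r\ge2$ and $K=r^2$, and let $D$ be uniform on $[r]$. Then $Y$ is uniform, and Lemma 5 gives
$$\mu\le r^2,\qquad\beta=\frac1m+\frac{r+1}{2r^2}+\frac1{r-1}\le\frac1m+\frac3r. \tag{7}$$
With $r=\lfloor\lambda^{-1/3}\rfloor+1$, Lemma 4 yields $f_{\rm post}\ge\frac14\min\{m\lambda,\lambda^{2/3}\}$.

If $m^3\lambda\to0$, take $r=\lfloor(m\lambda)^{-1/2}\rfloor$ instead. Then $r/m\to\infty$, and $f_{\rm post}\ge(1-o(1))m\lambda$.

**Triangular steps.** For the sharp constant we imitate the extremal distribution in Lemma 3. Fix $\theta\in(0,1)$, let $K\to\infty$, and put $R=\sqrt{4K/3}$. From state $y$, set $r=\lceil R/(1-\theta y/K)\rceil$ and
$$\Pr[D=d]=\frac{2(r+1-d)}{r(r+1)},\qquad d\in[r].$$
For large $K$, Lemma 5 applies with $\delta=2/R$. Write $U=Y/K$ and $\omega=\Pr[Y'>Y]$. Direct summation gives
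$$E[D\mid Y]=\frac{r+2}3=\frac R{3(1-\theta U)}+O(1),$$
$$E[P(Y,Y')\mid Y]=\frac{2(2r+1)}{3r(r+1)}\le\frac{4(1-\theta U)}{3R}.$$

For a polynomial $\chi$, let $\Psi(u)=\int_0^u\chi(v)(1-\theta v)\,dv$. Since $D=O(\sqrt K)$, Taylor's theorem gives
$$\Psi(Y/K)-\Psi(Y'/K)=\Psi'(U)\frac DK+O(1/K)-\mathbf 1[Y'>Y]\big(\Psi(1)+O(R/K)\big).$$
The left side has mean zero by stationarity. Therefore
$$\frac R{3K}\big(E[\chi(U)]+o(1)\big)=\omega\,\big(\Psi(1)+o(1)\big).$$
Put $G=1-\theta/2$. Taking $\chi=1$ shows that $R\omega\to4/(9G)$. It follows for general $\chi$ that $E[\chi(U)]\to\Psi(1)/G$. Hence
$$\limsup R\,E[P(Y,Y')]\le\frac4{3G}\int_0^1(1-\theta v)^2dv,\qquad\frac{E[Y]}{R^2}\to\frac3{4G}\int_0^1v(1-\theta v)\,dv .$$
As $\theta\to1$, the limit of $R\omega$ tends to $8/9$, and these two right sides tend to $8/9$ and $1/4$. So for each $\varepsilon>0$ there is a $\theta$ such that, for all large $K$ and all $m$, we have an attack with
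$$\mu\le\frac{(1+\varepsilon)R^2}{4(1-1/m)},\qquad\beta\le\frac1m+\frac{16(1+\varepsilon)}{9R}.$$

Now let $\lambda\to0$ and $m^3\lambda\to\infty$, and choose $K$ so that $R^3\sim64/(9\lambda)$. Then $R/m\to0$, and both $4/R^2$ and $9R\lambda/16$ are asymptotic to $(9\lambda/8)^{2/3}$. Since $\varepsilon$ is arbitrary, Lemma 4 completes the proof of Theorem 1. ■

Replaying the last $w$ inputs after each failure does not change the exponent, for any fixed $w$. The environment multiplies all lifetimes by $w$. This multiplies $\mu$ by $w$, leaves $\beta$ unchanged, and makes the extra replayed sets empty.

### C. A Numerical Example

The largest network monitor in [1] has $m=512$ candidate repairs. Suppose the best of them fails on one input in $10{,}000$. The optimal worst-case mean time between failures is then as follows.

| Testing | Rounds per failure |
|---|---|
| None | between 80 and 83 |
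| All 512 repairs on every failing input | between 319 and 520 |
| One repair on a random 1% of inputs | about 5,010 |

The value 520 comes from Lemmas 4 and 5 with uniform steps and $r=31$. The others come from Theorem 1. These are long-run worst-case values, not measurements.

## V. Conclusion

When a system changes its code only on failure and its environment can see those failures, the choice of inputs to test on determines its long-run reliability. No testing, post-mortem testing and shadow testing give failure rates of order $\lambda^{1/2}$, $\lambda^{2/3}$ and $\lambda$, each capped by $m\lambda$. This justifies the exploration before failure proposed in [1], and shows that no other strategy improves on that design's ratio.

Two questions remain open. We have not found the sharp post-mortem constant when $m^3\lambda$ is of order one. We have also assumed that every output of $\mathcal M$ is checked. A checker that only samples lets the environment repeat a harmful input until it is noticed, and the optimal rates in that case remain to be determined.
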